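# Information Sampling Beyond the Luce Rule: Exact Conditions for the Long-Run Effect of Popularity on Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Popularity can change the evaluation of an alternative simply by changing how often it is sampled. Le Mens, Denrell, Kovács, and Karaman (2019) gave sufficient conditions for this effect to be positive or negative under the Luce choice rule. We study a learner with a constant updating weight and bounded payoffs, and allow any smooth sampling rule that satisfies mild competition and tail conditions. We characterize the rules under which their condition for a positive effect guarantees, for all payoff distributions, that long-run evaluations rise in the likelihood ratio order. Among additive random-utility rules, with any number of alternatives and any dependence among the errors, these are exactly the nested logit rules. For these rules, which include the Luce rule, we give necessary and sufficient conditions for the expected evaluation to rise, or to fall, for all payoff distributions. Under probit sampling there are payoffs for which popularity lowers the expected evaluation, even when it enters utility additively.

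*Keywords:* Information sampling; Learning; Popularity; Hot stove effect; Nested logit; Random utility

## 1. Introduction

When does being pushed toward an alternative make people think better of it? The sampling approach to judgment answers by looking at which mistakes get corrected. A learner returns to alternatives she overrates and stays away from those she underrates, so low estimates last longer than high ones. This is the hot stove effect (Denrell, 2005; Denrell & March, 2001). A social environment that brings her back to an avoided alternative can therefore improve her opinion of it (Denrell & Le Mens, 2007).

Le Mens, Denrell, Kovács, and Karaman (2019) showed that the direction of this influence depends on how popularity and evaluations interact. In their model, sampling follows the Luce rule: the probability of choosing an alternative is proportional to an attractiveness $\alpha(q,\pi)$ that increases in its estimated quality $q$ and its popularity $\pi$. Their Theorem 1 states that, under regularity conditions, the expected long-run estimate is non-decreasing in popularity under (i) and non-increasing under (ii):

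$$
\text{(i)}\quad \frac{\partial^2\log\alpha}{\partial q\,\partial\pi}\le 0,
\qquad\qquad
\text{(ii)}\quad \frac{\partial^2(1/\alpha)}{\partial q\,\partial\pi}\le 0 .
$$

That theorem does not say whether these conditions are necessary, what happens when neither holds, or whether the prediction survives under another choice rule. The last question matters because the Luce rule does not allow some alternatives to be closer substitutes than others. Other work has determined the sign or leading term of the bias caused by adaptive sampling (Denrell, 2024; Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019; Wang, Chen, & Lu, 2026). To our knowledge, it has not settled these three questions.

In this paper, we address them for a constant updating weight, bounded payoffs, and the regular sampling rules defined below. Theorem 1 identifies all rules under which (i) guarantees a positive effect in the likelihood ratio order. Among random-utility rules, they are the nested logit rules. Theorem 2 replaces (i) and (ii) by exact conditions for these rules. Theorem 3 shows that even the prediction about expected values fails under probit sampling.

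We build on two earlier ideas. Explicit long-run distributions for learning models of this kind appear in Denrell (2005) and Denrell and Le Mens (2007).¹ Our separability condition is an analogue of the balance property of Whittle queueing networks, which Bonald and Proutière (2002) showed to be equivalent to insensitivity to service time distributions. We borrow the product-form construction from that literature. Kovach and Tserenjigmid (2022) characterize two-level nested logit through axioms on choice from different menus. Our characterization starts from a property of learning and yields trees of any depth.

## 2. Model

An individual samples one of $K\ge2$ alternatives in each period. When we study Alternative $k$, we call the others its *rivals*.

*Payoffs of the alternatives.* The payoffs $Q_{k,t}$ are bounded and independent, with a distribution that depends only on $k$. Unlike Le Mens et al., we allow variances to differ across alternatives and to be zero.²

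*Quality estimates.* Only the estimate of the sampled alternative changes:

$$
\hat Q_{k,t+1}=\hat Q_{k,t}+b\,(Q_{k,t}-\hat Q_{k,t}).\tag{1}
$$

The weight $b\in(0,1)$ is arbitrary but fixed.³ Let $g_k$ be the distribution of $\sum_{n\ge0}b(1-b)^nQ_{k,n}$. It is the long-run distribution of the estimate when $k$ is sampled in every period.

*Sampling rule.* Alternative $k$ has a positive $C^2$ attractiveness function $\alpha_k$ and an *index* $u_k=\log\alpha_k(\hat q_k,\pi_k)$. It is sampled with probability $P_k(u_1,\dots,u_K)$. We assume that the rule $P$ is *regular*:

- Each $P_k$ is positive and $C^2$ on $\mathbb R^K$.
- Alternatives compete: $\partial P_k/\partial u_j<0$ for $j\ne k$.
- As $u_k\to\infty$, $(1-P_k)\log u_k\to0$, locally uniformly in the other indices.

A *random-utility rule* picks the largest $u_k+\varepsilon_k$, where the errors have a fixed joint density. Such a rule is the gradient of $G(u)=E[\max_k(u_k+\varepsilon_k)-\max_k\varepsilon_k]$. Probit rules, whose errors are jointly normal and nondegenerate, are regular examples.

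A *nested logit rule* places the alternatives at the leaves of a rooted tree. Each internal node, or nest, $N$ has at least two children and a scale $s_N>0$ no smaller than that of its parent. With constants $c_k$, values are defined by

$$
V_k=u_k+c_k,\qquad V_N=\frac1{s_N}\log\sum_{C\text{ child of }N}e^{s_NV_C}.\tag{2}
$$

The individual descends from the root, moving from $N$ to its child $C$ with probability $e^{s_N(V_C-V_N)}$. Thus $P$ is the gradient of the value of the root. These are random-utility rules (Galichon, 2019; McFadden, 1978). The Luce rule has one nest, scale 1, and $c_k=0$.

### 2.1. Theoretical predictions

The estimates converge in distribution (Lemma 1 below). Let $\hat Q_k$ denote the limit. We say that $\hat Q_k$ *increases in the likelihood ratio order* if

$$
\Pr\nolimits_{\pi'}(\hat Q_k\in B)\Pr\nolimits_{\pi}(\hat Q_k\in A)\ \ge\ \Pr\nolimits_{\pi'}(\hat Q_k\in A)\Pr\nolimits_{\pi}(\hat Q_k\in B)
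$$

whenever $\pi<\pi'$ are popularity levels of $k$ and the set $A$ lies below the set $B$ (see Karlin & Rubin, 1956). The mean and every quantile are then non-decreasing in popularity.

Two properties of a sampling rule will be decisive. The rule is *pairwise Luce* if, for all $j\ne k$ and all fixed values of the remaining indices, $\log(P_k/P_j)$ is a function of $u_k$ plus a function of $u_j$. It is *concave* if $\log(P_k/P_j)$ is concave in $u_k$ for all $j\ne k$.

**Theorem 1** For any regular sampling rule and any fixed $b\in(0,1)$, the following are equivalent.

(a) For every $k$, $\hat Q_k$ increases with $\pi_k$ in the likelihood ratio order whenever $\alpha_k$ is non-decreasing in both arguments and satisfies (i), for all bounded payoffs and all attractiveness functions and popularities of the rivals.

(b) The same conclusion holds in the special case where every attractiveness function is $e^{q+\pi}$, popularities range over $\mathbb R$, and each payoff takes at most three values.

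(c) The rule is pairwise Luce and concave.

For a regular random-utility rule, these statements are also equivalent to:

(d) The rule is a nested logit rule.

*Proof* See the Supporting Information.

The intuition is as follows. An estimate is common in the long run if the learner waits a long time before revising it. The wait depends on what she believes about the rivals, which in general reflects her past opinions of the focal alternative. Under a pairwise Luce rule this history cancels out. Under any other regular rule, two histories that end at almost the same estimate can produce different waits, and this breaks the likelihood ratio ordering. Concavity ensures that popularity shortens the wait proportionally more at low estimates.

The cancellation of history gives a formula for the long-run distribution.

**Lemma 1** Under any regular rule, the estimates converge in distribution to a unique stationary law. If the rule is pairwise Luce, the law of $\hat Q_k$ is proportional to

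$$
\frac{g_k(dq)}{\bar p(q,\pi_k)},\qquad\text{where}\quad \frac1{\bar p(q,\pi)}=\int\frac{\nu(dz)}{P_k(\log\alpha_k(q,\pi),z)} .\tag{3}
$$

Here $\nu$ is a compactly supported distribution of the rivals' indices that does not depend on the payoffs, attractiveness, or popularity of $k$. Moreover, $\bar p(q,\pi_k)$ is the long-run probability of sampling $k$ given $\hat Q_k=q$.

*Proof* See the Supporting Information.

We can now give exact conditions on attractiveness. Fix open intervals $I$ and $J$. Call the effect of popularity *positive* (*negative*) if $E[\hat Q_k]$ is non-decreasing (non-increasing) in $\pi_k\in J$ for every payoff distribution of $k$ with compact support in $I$. Write $u=\log\alpha_k$, with subscripts $q$ and $\pi$ for derivatives. The inequalities below are required throughout $I\times J$.

**Theorem 2**

(a) Suppose the rule is regular and pairwise Luce, and fix the rivals. The effect is positive if and only if $\partial_q\partial_\pi\log\bar p\le0$. It is negative if and only if $\partial_q\partial_\pi\log\bar p\ge0$. In either case it also holds in the likelihood ratio order. No monotonicity of $\alpha_k$ is needed. Under the Luce rule,

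$$
\partial_q\partial_\pi\log\bar p=(1-\bar p)\,(u_{q\pi}-\bar p\,u_qu_\pi).\tag{4}
$$

(b) Suppose the rule is nested logit and $\alpha_k$ is non-decreasing in both arguments. Let $s$ be the scale of the smallest nest containing $k$. The effect is positive for all payoffs and attractiveness functions of the rivals if and only if (i) holds. It is negative for all of them if and only if $\partial_q\partial_\pi(\alpha_k^{-s})\le0$.

*Proof* See the Supporting Information.

With a single nest and $s=1$, part (b) gives both conclusions of Le Mens et al. together with their converses.

## 3. Application to interactions between popularity and evaluations

Equation 4 covers the cases between (i) and (ii). Under the Luce rule with $u_q,u_\pi>0$, the effect is positive when the *relative interaction* $u_{q\pi}/(u_qu_\pi)$ stays below the sampling probability $\bar p$, and negative when it stays above. Condition (i) says that the relative interaction is at most 0, and condition (ii) that it is at least 1. Between these values, the same attractiveness function can make popularity helpful to a frequently sampled alternative and harmful to a rarely sampled one.

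Consider $\alpha=e^{q+\pi+2q\pi}$, which Le Mens et al. (2019, Fig. 2) present as an instance of (ii). The cross-derivative of $1/\alpha$ equals $[(1+2q)(1+2\pi)-2]/\alpha$, so (ii) fails wherever $(1+2q)(1+2\pi)>2$. Theorem 2 still applies. The long-run effect is negative on rectangles where $\bar p\,(1+2q)(1+2\pi)\le2$, and positive on those where the inequality is reversed.

### 3.1. Empirical illustration

From data on repeat hotel stays, Le Mens et al. estimated

$$
u=a_0+0.047q+0.086\pi-0.012q\pi,
$$

where $q$ is satisfaction on a scale from 1 to 10 and $\pi$ is standardized popularity. The interaction is negative, as (i) requires. However, $u_\pi<0$ at scores of 8 and above, so the fitted attractiveness violates the monotonicity assumed in their theorem.

Theorem 2(a) closes this gap. For $1\le q\le10$ and $0\le\pi\le17$,

$$
|u_qu_\pi|\le0.157\times0.074<0.012 .
$$

The expression in Eq. 4 is therefore negative whatever the value of $\bar p$. At the reported point estimates and under the Luce rule, popularity in this range raises long-run evaluations in the likelihood ratio order, for every payoff distribution on the rating scale.

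## 4. Implications for probit and other random-utility models

One might hope that the weaker prediction about expected values is insensitive to the sampling rule. It is not.

**Theorem 3** Fix a regular rule and $b\in(0,1)$, and let every attractiveness function be $e^{q+\pi}$. Suppose that for every $k$ and all popularities of the rivals, $E[\hat Q_k]$ is non-decreasing in $\pi_k\in\mathbb R$ whenever each payoff takes at most two values. Then the rule is concave. If it is a random-utility rule, every difference $\varepsilon_j-\varepsilon_k$ with $j\ne k$ has a logistic distribution.

*Proof* See the Supporting Information.

With two alternatives, Theorems 1 and 3 show that logit is the only regular random-utility rule with this property. With any number of alternatives, every probit rule admits payoffs for which an increase in some alternative's popularity strictly lowers its expected evaluation.

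To see why, suppose a rival occasionally delivers a windfall. The learner then stays with that rival for a long time, and her estimate of the focal alternative is frozen. Estimates are frozen in proportion to the odds of choosing the rival, so low estimates are overrepresented. Under binary probit choice, the log odds become steeper as the focal alternative pulls far ahead. Greater popularity then strengthens the selection of low estimates.

## 5. Discussion and conclusion

The sampling explanation of popularity effects extends to environments with any hierarchy of similar alternatives that nested logit can describe, such as hotels within chains within price classes. Among regular random-utility rules, its likelihood ratio form extends no further. The choice between logit and probit is therefore a substantive assumption in models of learning from experience.

Our necessity results concern guarantees over all payoff distributions. They do not rule out a positive effect under probit sampling for particular payoffs. We have also not determined whether, with three or more alternatives, a random-utility rule other than nested logit can guarantee the effect on expected values alone. Finally, all results concern the long run.

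## Notes

1. We have not seen the online supplement of Le Mens et al. Their references suggest a likelihood ratio argument. We therefore claim no novelty for Eq. 3, or for the likelihood ratio form of their sufficient conditions, under the Luce rule itself.
2. The sufficient conditions extend to unbounded payoffs with finite means, provided the measure in Eq. S3 has finite mass at the popularity levels compared. The same calculation shows that it is stationary. The likelihood ratio comparisons of Theorems 1(a) and 2(b) hold for it, by restricting $\nu$ to compact sets and taking a monotone limit. With normal payoffs the chain is irreducible, so this is its only stationary law.
3. With bounded payoffs, weights $b_t\to b\in(0,1)$ give the same limit. On each continuous function, the transition operators converge uniformly to the one for $b$, and the convergence in Lemma 1 is uniform in the initial state.

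## Supporting Information

### Appendix S1. Proofs

Write $\rho=1-b$ and $\partial_k=\partial/\partial u_k$, and let $\mathbf 1$ be the vector of ones. Let $p_k$ be the probability of sampling $k$ at the current estimates. Let $T_k$ be the operator that averages a function over one update of estimate $k$. Auxiliary symbols other than $\Psi$ and $\Phi_k$ are local to each section.

### S1.1. Proof of Lemma 1 and a local test

*Convergence.* The argument is of the kind used for distance-diminishing learning models (Norman, 1972). On a compact box containing the payoffs and initial estimates, every $p_k$ is Lipschitz and at least some $\eta>0$. Couple two copies of the process so that both choose $k$ with probability $\min(p_k,p_k')$, and give them the same payoff when they agree.

Their $\ell^1$ distance $D_t$ satisfies

$$E[D_{t+1}1_{\text{agreement in period }t}\mid\text{past}]\le(1-b\eta)D_t.$$

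So the first disagreement occurs in period $t$ with probability at most $CD_0(1-b\eta)^t$. If $D_0$ is small, the copies agree forever with probability at least $1/2$. From any start, a fixed number of agreed rounds through all alternatives makes the distance that small. Hence the probability of agreeing forever is bounded below.

The number of disagreements, and each finite gap between them, therefore have uniform geometric tails. It follows that $E[D_t]\to0$ uniformly in the initial states. A stationary law exists by compactness and continuity, and the coupling gives uniqueness and convergence.

*Two identities.* Stationarity means that, for all bounded measurable $f$,

$$
\sum_kE[p_k(T_kf-f)]=0.\tag{S1}
$$

Taking $f$ to depend only on estimate $k$ shows that the law of $\hat Q_k$, weighted by $p_k$, is invariant for $T_k$. The only invariant law is $g_k$, so

$$
E[p_kf(\hat Q_k)]=E[p_k]\int f\,dg_k.\tag{S2}
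$$

*Product form.* Let $P$ be any continuous, positive, pairwise Luce rule. Define $\log\Psi$ by requiring its increment along any segment parallel to axis $k$ to equal that of $-\log P_k$. The pairwise Luce property says that these increments sum to zero around every coordinate rectangle. Hence $\Psi$ is well defined, continuous, and unique up to a constant factor, and

$$\Phi_k:=\Psi P_k\quad\text{does not depend on }u_k.$$

Consider the measure

$$
\Psi(u(q))\prod_jg_j(dq_j),\tag{S3}
$$

where $u(q)$ is the vector of indices. Under it, each term of Eq. S1 vanishes, because $\Phi_k$ does not depend on $q_k$ and $g_k$ is invariant for $T_k$. After normalization it is therefore the stationary law.

Let $\nu$ be the law of the rivals' indices under the normalized measure $\Phi_k\prod_{j\ne k}g_j$. Integrating $\Psi=\Phi_k/P_k$ over the rivals gives Eq. 3. The conditional probability of sampling $k$ is the ratio of the integrals of $\Phi_k$ and $\Psi$ over the rivals, which is $\bar p$. ∎

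**Lemma S1** Let $W$ be positive and $C^2$ on $I\times J$, and let $h_\pi$ be the law proportional to $W(\cdot,\pi)g_k$. If $\partial_q\partial_\pi\log W\ge0$, then $h_\pi$ increases in the likelihood ratio order. Conversely, this inequality holds if the mean of $h_\pi$ is non-decreasing for every two-valued payoff in $I$. Both statements also hold with the directions reversed.

*Proof* The inequality makes $W(q,\pi')/W(q,\pi)$ non-decreasing in $q$ for $\pi'>\pi$, which gives the first claim. The derivative of the mean is $\operatorname{Cov}_{h_\pi}(q,\partial_\pi\log W)$. If the cross-derivative is negative at $(q_0,\pi_0)$, take two distinct payoffs close to $q_0$. Then $g_k$ is nondegenerate and $\partial_\pi\log W(\cdot,\pi_0)$ is strictly decreasing on its support, so the covariance is negative. The reversed case is identical. ∎

### S1.2. Nested logit rules: (d) implies (c)

Let $N_1\subset\dots\subset N_D$ be the nests containing $k$, with scales $s_1\ge\dots\ge s_D$, and put $s_{D+1}=0$. Then

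$$
\log P_k=s_1V_k-\sum_{i=1}^D(s_i-s_{i+1})V_{N_i}.\tag{S4}
$$

For $j\neq k$, this gives $\partial_j\log P_k\le-s_DP_j<0$. Also $1-P_k$ decays exponentially in $u_k$, so the rule is regular.

If $N_m$ is the smallest nest containing both $k$ and $j$, then

$$
\log\frac{P_k}{P_j}=\Big[s_1V_k-\sum_{i<m}(s_i-s_{i+1})V_{N_i}\Big]-\big[\text{the corresponding expression for }j\big].
$$

The first bracket does not involve $u_j$, and the second does not involve $u_k$. Each $V_N$ is convex. Thus the rule is pairwise Luce and concave.

We also need that $P_j/P_k$ is concave and non-decreasing in $w=e^{-s_1u_k}$. Put $\beta_i=s_i/s_1$ and $W_i=we^{s_1V_{N_i}}$, and let $W_0=we^{s_1V_k}$, a constant. With the rivals' indices fixed, Eq. 2 gives constants $C_i>0$ such that

$$
W_i=(W_{i-1}^{\beta_i}+C_iw^{\beta_i})^{1/\beta_i},\qquad 
\frac{P_j}{P_k}\propto w^{\beta_m}\prod_{i<m}W_i^{\beta_i-\beta_{i+1}} .
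$$

For $0<\beta\le1$, the function $(x^\beta+Cy^\beta)^{1/\beta}$ is concave and non-decreasing. By induction, so is each $W_i$. The exponents in the product are nonnegative and sum to one, so the product has the same properties. ∎

### S1.3. Proof that (c) implies (a), and proof of Theorem 2

Let $M(x)=\int\nu(dz)/P_k(x,z)$, so that $1/\bar p=M(u)$. Under (c), each $P_j/P_k$ with $j\ne k$ is log-convex in $u_k$ and tends to zero, so it is non-increasing. Sums and mixtures preserve both properties. Hence $M$ is log-convex and non-increasing. Under (i),

$$
\partial_q\partial_\pi\log M(u)=(\log M)''u_qu_\pi+(\log M)'u_{q\pi}\ge0 .
$$

Lemma S1 gives Theorem 1(a).

Theorem 2(a) is Lemma S1 with $W=1/\bar p$. Under the Luce rule, $M(x)=1+Ce^{-x}$ for a constant $C$, and differentiation gives Eq. 4.

In Theorem 2(b), the sufficiency of (i) has just been shown. For the negative effect, put $w=\alpha_k^{-s}$. By S1.2, $1/\bar p=\tilde M(w)$ with $\tilde M$ concave and non-decreasing. If $w_{q\pi}\le0$, then

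$$
\partial_q\partial_\pi\log\tilde M(w)=(\log\tilde M)''w_qw_\pi+(\log\tilde M)'w_{q\pi}\le0 .
$$

For necessity, give the rivals constant attractiveness, and send the indices outside the smallest nest containing $k$ to $-\infty$. Then $1/\bar p\to1+Cw$ locally uniformly, and $C$ can be any positive number. Monotonicity of the mean passes to the limit, so Lemma S1 applies to $1+Cw$. Now

$$
\partial_q\partial_\pi\log(1+Cw)=\frac{C\,(w_{q\pi}-Csw^2u_{q\pi})}{(1+Cw)^2}.
$$

If this is nonnegative for all $C$, letting $C\to\infty$ gives $u_{q\pi}\le0$. If it is nonpositive for all $C$, letting $C\to0$ gives $w_{q\pi}\le0$. ∎

### S1.4. Proof of Theorem 3

Fix $j\ne k$, a vector $z$ of rivals' popularities, a two-valued payoff for $k$, and $\kappa\in(0,1)$. For small $\delta>0$, define $\theta$ and $L$ by

$$\rho^\theta=1-\delta,\qquad L^{-\theta}=\kappa.$$

Rival $j$ pays $L$ with probability $\delta$ and 0 otherwise. The other rivals pay 0. Put $X=\hat Q_k$, $Z=\hat Q_j$, and $p_i^0(x)=P_i(x+\pi_k,z)$.

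Let $\delta\to0$ along a sequence on which $(X,Z)$ converges in law, allowing $Z=\infty$. By regularity, $p_j$, $p_k$, and $p_k\log^+Z$ extend continuously to $Z=\infty$, with values 1, 0, and 0.

Under $g_j$, if the latest payoff $L$ occurred $n$ updates ago, the estimate lies in $[bL\rho^n,L\rho^n]$. A fixed compact subset of $(0,\infty)$ meets boundedly many of these intervals, so its $g_j$-probability is $O(\delta)$. Since $p_j$ is bounded below, Eq. S2 shows that the limit law is carried by $Z\in\{0,\infty\}$. Call its two parts $h_0(dx)$ and $h_\infty(dx)$. Equation S2 for $k$ shows that $p_k^0h_0$ is a multiple of $g_k$.

To find $h_\infty$, let $\psi(Z)=\min(1,Z^{-\theta})$. Since $(1-\delta)\psi(\rho Z)=\min(1-\delta,Z^{-\theta})$,

$$
\delta^{-1}(T_j\psi-\psi)(Z)=\psi(\rho Z+bL)-D(Z),
$$

where $0\le D\le1$, $D=1$ on $[0,1]$, and $D=0$ on $[1/\rho,\infty)$. The first term on the right tends to $\kappa$ uniformly on $[0,L]$.

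Apply Eq. S1 to $f(X)(\psi(Z)-1)$, with $f$ continuous, and divide by $\delta$. The term for $k$ is at most $2\|f\|_\infty(\theta/\delta)E[p_k\log^+Z]$ in absolute value. It tends to zero, because $\theta/\delta$ is bounded and $p_k\log^+Z$ vanishes at $Z=0$ and $Z=\infty$. The term for $j$ gives

$$
\kappa\Big(\int fp_j^0\,dh_0+\int f\,dh_\infty\Big)=\int fp_j^0\,dh_0 .
$$

Thus $h_\infty=(\kappa^{-1}-1)p_j^0h_0$, and in particular $h_0\ne0$. Along every such sequence, the limit law of $X$ is proportional to

$$
\frac{1+(\kappa^{-1}-1)p_j^0}{p_k^0}\,g_k .
$$

Since $X$ is bounded, the mean of this law is non-decreasing in $\pi_k$. Letting $\kappa\to0$ gives the same for the law proportional to $(p_j^0/p_k^0)g_k$. By Lemma S1, $\log(P_j/P_k)$ is convex in $u_k$. The rule is therefore concave.

For a random-utility rule, send the remaining indices to $-\infty$. Then $\log(P_k/P_j)$ tends to $\log[F/(1-F)]$ evaluated at $u_k-u_j$, where $F$ is the distribution function of $\varepsilon_j-\varepsilon_k$. The limit is concave in $u_k$ and convex in $u_j$, so it is affine. Hence $F$ is logistic. ∎

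### S1.5. Proof that (b) implies (c)

Concavity follows from Theorem 3. It remains to show that $\partial_k\partial_j\log(P_j/P_k)=0$.

Fix $j\ne k$ and the rivals' popularities $z$. Rival $j$ pays $\pm\epsilon$ with equal probabilities, and the other rivals pay 0. Put $X=\hat Q_k$ and $Z=\hat Q_j$, and write $\tilde E[\,\cdot\,]=E[p_k\,\cdot\,]/E[p_k]$.

*Step 1: A consequence of (b).* By Eq. S2, $X$ has law $g_k$ under $\tilde E$. Its stationary law therefore has density $E[p_k]R(x)$ with respect to $g_k$, where

$$R(x)=\tilde E[1/p_k\mid X=x].$$

As $\pi_k\to\infty$, this density tends to 1 uniformly. Now set $\pi_k=0$ and compare with that limit. Statement (b) gives

$$
\frac1{g_k(A)}\int_AR\,dg_k\ \ge\ \frac1{g_k(B)}\int_BR\,dg_k\tag{S5}
$$

whenever $A$ and $B$ are intervals of positive $g_k$-probability and $A$ lies below $B$.

*Step 2: Expansion in $\epsilon$.* Let $w=1/P_k$ and $r=P_j/P_k$, evaluated at $(x,z)$. Dots denote derivatives in $u_j$. Put

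$$
\lambda=-\dot r/r,\qquad\beta=\frac1{1+br},\qquad v=\frac{b^2\epsilon^2}{1-\rho^2},\qquad m_n(x)=\tilde E[Z^n\mid X=x].
$$

Let $\dots,X_{-1},X_0$ be a stationary sequence of estimates when $k$ is sampled in every period. Define $T^*f(x)=E[f(X_{-1})\mid X_0=x]$, an operator of norm one on $L^\infty(g_k)$. The errors below are measured in $L^\infty(g_k)$. They are uniform over payoff distributions of $k$ in a fixed bounded interval.

We have $T_jZ-Z=-bZ$ and $T_jZ^2-Z^2=-(1-\rho^2)(Z^2-v)$. Apply Eq. S1 to $f(X)Z^2$ and $f(X)Z$ for all bounded $f$, and expand $p_j/p_k$ in $Z$. This yields

$$
\begin{aligned}
T^*(m_2-v)&=\big(1+(1-\rho^2)r\big)(m_2-v)+O(\epsilon^3),\\
T^*m_1&=(1+br)m_1+b\dot r\,m_2+O(\epsilon^3).
\end{aligned}
$$

Since $r$ is bounded away from zero, the first line gives $m_2=v+O(\epsilon^3)$. The second becomes $m_1=\beta T^*m_1+v(1-\beta)\lambda+O(\epsilon^3)$. Iterating, and using the Markov property of the reversed sequence, we get $m_1(x)=vE[\Lambda\mid X_0=x]+O(\epsilon^3)$, where

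$$
\Lambda=\sum_{n\ge0}\lambda(X_{-n})\big(1-\beta(X_{-n})\big)\prod_{0\le i<n}\beta(X_{-i}).
$$

Because $\sup\beta<1$, $\Lambda$ is a bounded function of the history and is continuous in the product topology. Expanding $1/p_k$ in $Z$ now gives

$$
R(x)=w(x)+v\Big(\dot w(x)\,E[\Lambda\mid X_0=x]+\tfrac12\ddot w(x)\Big)+o(\epsilon^2).\tag{S6}
$$

*Step 3: Two histories with nearly the same end point.* Fix $y<y'$, put $y''=y+\rho(y'-y)$, and take a small $\tau\ne0$. Let $k$ pay $y$ with probability $1-2\delta$, and each of the exceptional amounts

$$y+(y'-y)/b,\qquad y+(y''+\tau-y)/b$$

with probability $\delta$. A history with at most one exceptional payoff ends at $y$, at $y+\rho^n(y'-y)$, or at $y+\rho^n(y''+\tau-y)$, for some $n\ge0$. In this set, $y''$ and $y''+\tau$ are isolated. They arise only from the respective histories

$$
(\dots,y,y,y',y'')\qquad\text{and}\qquad(\dots,y,y,y,y''+\tau).
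$$

Choose disjoint intervals centered at these two points, at positive distance from the rest of the set.

Conditional on $X_0$ lying in either interval, the history converges in probability to the corresponding displayed history as $\delta\to0$. To see this, fix a large $n$, so that payoffs before the last $n$ have a negligible effect on $X_0$. The required pattern of the last $n$ payoffs has probability of order $\delta$ and puts $X_0$ in the interval. Every other pattern with at most one exception keeps $X_0$ out. The remaining patterns have probability $O(\delta^2)$.

Insert Eq. S6 into Eq. S5, and let $\delta\to0$ and then $\tau\to0$. The two signs of $\tau$ put the intervals in opposite orders and give opposite inequalities. At $\tau=0$, the two values of $\Lambda$ differ by $\beta(y'')(1-\beta(y'))(\lambda(y')-\lambda(y))$. Therefore

$$
v\,\dot w(y'')\,\beta(y'')\big(1-\beta(y')\big)\big(\lambda(y')-\lambda(y)\big)=o(\epsilon^2).
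$$

Competition gives $\dot w>0$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ shows that $\lambda(y')=\lambda(y)$. Since $y$, $y'$, and $z$ were arbitrary, the rule is pairwise Luce. ∎

### S1.6. Proof that (c) implies (d) for random-utility rules

We will take limits of rules, so we drop the smoothness assumption. Call a continuous positive rule on $n\ge2$ alternatives *admissible* if:

- it is pairwise Luce and concave;
- it is the gradient of a function $G$;
- $P_k$ is non-increasing in $u_j$ for $j\ne k$, and tends to 1 as $u_k\to\infty$.

A regular random-utility rule satisfying (c) is admissible. We show by induction on $n$ that every admissible rule is nested logit.

Since $\sum_kP_k=1$, we have $G(u+t\mathbf1)=G(u)+t$, so $P$ is unchanged by a common shift of the indices. For $n=2$, the log odds are then a function of $u_1-u_2$ that is both concave and convex. The rule is thus logit with a positive scale. Now let $n\ge3$.

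*Step 1: Slopes.* Uniqueness of $\Psi$ up to a factor gives a constant $\gamma$ with $\Psi(u+t\mathbf1)=e^{-\gamma t}\Psi(u)$. The same holds for each $\Phi_j$.

Let $m_{kj}$ be the right derivative in $u_k$ of $\log(P_k/P_j)$, or equivalently of $-\log\Phi_j$. It does not depend on $u_j$ and is non-increasing in $u_k$. It is positive because the odds tend to infinity. Hence $\Phi_j$ decreases in each of its variables. Raising one variable by $t$ lowers it no more than raising all of them by $t$, so $m_{kj}\le\gamma$. Consequently every $\log P_k$ is Lipschitz.

The function $1/P_k=\sum_jP_j/P_k$ is log-convex in $u_k$. So $\log P_k$ has a limiting slope $d_k$ as $u_k\to-\infty$. By the Lipschitz property, $d_k$ does not depend on the other indices. In this limit each $P_j$ with $j\ne k$ increases to a positive value, so $m_{kj}\uparrow d_k$. In particular, $d_k>0$.

*Step 2: Deleting alternatives.* As $u_i\to-\infty$, $P_i$ decays exponentially. Hence $G$ has a finite limit $G^{(i)}$, and the other probabilities converge locally uniformly to its gradient $P^{(i)}$. This rule is admissible. We mark its quantities with the superscript $(i)$. Deletions commute because the limits are monotone.

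Let $s_{jk}$ be the scale of the logit rule left after deleting all alternatives except $j$ and $k$. Raising $u_j$ and $u_k$ together is equivalent to lowering all the others, and $m_{kj}$ does not depend on $u_j$. Hence $m_{kj}\downarrow s_{jk}$ as $u_k\to\infty$, and

$$
s_{jk}\le m_{kj}\le d_k.\tag{S7}
$$

The construction of $\Psi$ gives $\Psi^{(i)}(z)=\lim_{u_i\to-\infty}\Psi(u_i,z)/\Psi(u_i,0)$. Also

$$
\frac{\Psi(u_i,t\mathbf1)}{\Psi(u_i,0)}=e^{-\gamma t}\frac{P_i(u_i,0)}{P_i(u_i-t,0)}\longrightarrow e^{-(\gamma-d_i)t}.
$$

Therefore

$$
\gamma=d_i+\gamma^{(i)}.\tag{S8}
$$

For a binary logit rule, $\gamma$ and both $d_k$ equal the scale. For a nested logit rule, $s_{jk}$ is the scale of the smallest nest containing $j$ and $k$. Thus the two smallest of the three scales of any triple are equal, and Eq. S4 gives $d_k=\max_js_{jk}$.

*Step 3: Making one alternative dominant.* Fix $l$, write $u_l=t$, and let $z$ be the other indices. For $k\ne l$, the functions

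$$z\mapsto \frac{P_k(z,t)}{1-P_l(0,t)}$$

sum to 1 at $z=0$ and have uniformly Lipschitz logarithms. Along a sequence $t\to\infty$, they converge locally uniformly to functions $F_k$, each either positive or identically zero. Let $S\ne\emptyset$ be the set of $k$ with $F_k>0$. The field $F$ is a gradient whose components outside $S$ vanish, so it depends only on the indices in $S$.

As $t\to\infty$, $P_l\to1$ and $m_{lk}\to s_{kl}$, so $t^{-1}\log P_k\to-s_{kl}$. Every $k\in S$ therefore has $s_{kl}=\sigma:=\min_{i\ne l}s_{il}$. The identity $P_k(z+c\mathbf1,t)=P_k(z,t-c)$ then gives $F(z+c\mathbf1)=e^{\sigma c}F(z)$.

Put $H=\sigma^{-1}\sum_kF_k$. If $\nabla H_0=F$, then $H_0(z+\mathbf1)-H_0(z)=(e^\sigma-1)H(z)$, and differentiation shows that $\nabla H=F$. Define $\tilde G=\sigma^{-1}\log H$ and $\tilde P=\nabla\tilde G$ on $S$.

If $|S|\ge2$, the rule $\tilde P$ is admissible. Its log odds are limits of those of $P$, so they are separable and concave, with slopes at least $s_{jk}>0$. Also $\tilde P_k=F_k/(\sigma H)$ is non-increasing in the other indices. By induction, $\tilde P$ is nested logit. We mark its quantities with tildes.

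Since $m_{kl}$ does not depend on $t$, and $P_l\to1$,

$$
m_{kl}=\partial_k\log F_k=\partial_k\big(\sigma\tilde G+\log\tilde P_k\big),\qquad k\in S.\tag{S9}
$$

Call $l$ *degenerate* if $S$ omits some $i\ne l$. In that case $m_{kl}$ does not depend on $u_i$, so $d_k=d_k^{(i)}$ for $k\in S$. If $l$ is not degenerate, Eq. S9 gives $d_k=\tilde d_k$ for all $k\ne l$.

*Step 4: A pair with constant slopes.* Label the alternatives so that $s=s_{12}$ is the largest of the $s_{jk}$. We claim that $d_1=d_2=s$. By Eq. S7, both are at least $s$.

*Case $n\ge4$.* There exist $k\ne i$ with $d_k=d_k^{(i)}$. If $l$ is degenerate, Step 3 supplies them. Otherwise, choose distinct $k,j,i\in S$ with $\tilde s_{jk}=\tilde d_k$. Deleting $i$ in Eq. S9 gives $d_k^{(i)}=\tilde d_k^{(i)}=\tilde d_k=d_k$.

By induction, every rule obtained by deletion is nested logit. Hence $d_k\le\max_js_{jk}$, and $s_{1j}=s_{2j}$ for all $j\ge3$. Take $a\in\{1,2\}$ with $a\ne k$. Deleting $a$ and $k$ in either order, Eq. S8 gives

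$$
d_a+d_k^{(a)}=d_k+d_a^{(k)}.
$$

If $k\ge3$, then $d_k^{(a)}=\max_js_{jk}\ge d_k$ and $d_a^{(k)}=s$, so $d_a\le s$ for $a=1,2$. If $k\in\{1,2\}$, then $d_1^{(2)}=d_2^{(1)}$, so $d_a=d_k\le s$. The claim follows.

*Case $n=3$.* Equation S8 reads

$$\gamma=d_1+s_{23}=d_2+s_{13}=d_3+s_{12}.$$

In particular, $\gamma\ge s+\max(s_{13},s_{23})$. By Step 3, $l$ is degenerate whenever the two scales involving $l$ differ. If $l$ is degenerate, with $S=\{k\}$, then $d_k=s_{kl}$, so $\gamma$ is the sum of the two scales involving $l$.

Suppose first that the scales are not all equal, say $s_{13}<s$. Alternative 1 is degenerate, so $\gamma=s+s_{13}$. This forces $s_{23}\le s_{13}<s$. Then Alternative 2 is degenerate, so $\gamma=s+s_{23}$. Hence $d_1=d_2=s$.

Now suppose all scales equal $s$. Every $d_k$ equals $d=\gamma-s$. Assume for a contradiction that $d>s$. Then no alternative is degenerate, and each rule $\tilde P$ is binary logit with scale $d$. Put $a_k=e^{du_k}$ and $\kappa=1-s/d\in(0,1)$. Equation S9 determines both partial derivatives of $\log\Phi_l$ and gives

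$$
\Phi_l=\frac{a_l\,\ell_l^{\,\kappa}}{a_1a_2a_3},
$$

where $\ell_l$ is a linear form with positive coefficients in the two variables other than $a_l$. In particular, $P$ is smooth. The symmetry $\partial_jP_k=\partial_kP_j$ implies

$$
\frac{\partial_1\log(P_3/P_2)}{P_1}+\frac{\partial_2\log(P_1/P_3)}{P_2}+\frac{\partial_3\log(P_2/P_1)}{P_3}=0 .
$$

After removal of a common factor, this becomes $\sum_lR_l\,\ell_l^{-\kappa}=0$. The $R_l$ are rational in $(a_1,a_2,a_3)$, and $R_1=a_1^{-1}\partial_1\log(\ell_3/\ell_2)$ is non-constant in $a_2$.

Fix $a_1,a_3>0$ so that $\ell_1$ and $\ell_3$ vanish at different values of $a_2$. Continue the identity analytically in $a_2$ once around the zero of $\ell_1$ alone. Since $\kappa$ is not an integer, the first term is multiplied by a constant other than 1, while the other two are unchanged. Thus $R_1$ vanishes identically in $a_2$, a contradiction. The claim follows.

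*Step 5: Forming a nest.* By Step 4 and Eq. S7, $m_{12}=m_{21}=s$ everywhere. Hence $\log(P_1/P_2)-s(u_1-u_2)$ depends only on the remaining indices. It is unchanged when these are lowered together, and in that limit it tends to a constant $c$. So it equals $c$.

It follows that $G$ is constant along every curve on which $u_3,\dots,u_n$ and

$$
V=s^{-1}\log(e^{su_1+c}+e^{su_2})
$$

are fixed. Following such a curve as $u_1\to-\infty$ gives $G(u)=G^{(1)}(V,u_3,\dots,u_n)$.

By induction, $G^{(1)}$ is, up to a constant, the root value of a nested logit rule whose scales are all at most $s$. Replace its leaf 2 by the nest $\{1,2\}$ with scale $s$. The resulting nested logit rule has root value $G$, up to a constant, and therefore equals $P$. This completes the induction and the proof of Theorem 1. ∎
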